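# Gaussian Process Optimization with Subpolynomial Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a Gaussian process optimizer has to explore. A query is called greedy if it maximizes the posterior mean given all past observations. For smooth stationary priors in any dimension, with noisy observations, we give an anytime algorithm that is greedy in all but $T^{o(1)}$ of its first $T$ rounds and has cumulative regret $T^{1/2+o(1)}$ with high probability. Neither exponent can be lowered. For the RBF kernel, both subpolynomial factors are $\exp(O(\sqrt{\log T\log\log T}))$. The analysis rests on a potential function, weighted by the mutual information, which shows that greedy play stalls. The algorithm uses these stalls as nearly noiseless evaluations.

## 1 Introduction

A sequential optimizer explores when it declines the point with the best predicted reward in order to learn. In Gaussian process (GP) optimization, the standard way to do so is to add a bonus to the posterior mean in every round, as in GP-UCB (Srinivas et al., 2012). The resulting regret is now well understood. For the RBF kernel, GP-UCB has regret $O(\sqrt T\log T)$ with high probability (Iwazaki, 2025), a randomized variant has expected regret $O(\sqrt T\log\log T)$ (Zheng, 2026), and order $\sqrt T$ is unavoidable (Scarlett, 2018).

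Much less is known about how much exploration such a regret requires. Contal, Perchet and Vayatis (2014) proposed to reduce the bonus as information accumulates. Their GP-MI algorithm gives up only a polylogarithmic total amount of posterior mean for the RBF kernel. They withdrew its regret bound in an erratum, while noting that their experiments had been very good. Nearly greedy rules also perform well in the experiments of De Ath et al. (2021). This leaves open whether an optimizer that hardly explores can have nearly optimal regret.

Results for parametric models suggest that it cannot. Greedy play may converge to a wrong point (Lai and Robbins, 1982; den Boer and Zwart, 2014). The usual remedies with regret close to $\sqrt T$ make at least order $\sqrt T$ forced queries, or enforce a dispersion of that order (Rusmevichientong and Tsitsiklis, 2010; Keskin and Zeevi, 2014). Less exploration suffices with finitely many arms (Wang and Huang, 2018), or when random contexts provide diversity (Kannan et al., 2018; Bastani et al., 2021). Our setting has neither feature.

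We prove that $T^{o(1)}$ non-greedy queries suffice for regret $T^{1/2+o(1)}$. To our knowledge, all earlier guarantees with this regret exponent in noisy GP optimization on a continuous domain allow polynomially many non-greedy queries. Our construction relies on the curvature of the function being unknown, which lets precise measurements be stored in the data and released later by a few queries.

Section 2 gives the setting and the algorithm. Section 3 states the results and Section 4 proves them. Section 5 discusses their practical scope.

## 2 Gaussian process optimization and the GP-RE algorithm

### 2.1 Sequential optimization and cumulative regret

Let $\mathcal X=[0,1]^d$, and let $x^\star$ maximize the unknown function $f:\mathcal X\to\mathbb R$. In round $t$ the learner chooses $x_t$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

Let $\mu_t$ be the posterior mean given the first $t-1$ observations. The *greedy point* $\hat x_t$ is its maximizer, with a fixed rule for ties. We study
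$$R_T=\sum_{t\le T}\big(f(x^\star)-f(x_t)\big),\qquad N_T=\#\{t\le T:\ x_t\ne\hat x_t\}.$$
The *face* of a point is the face of the cube that contains it in its relative interior. For an interior point this is the cube itself.

### 2.2 The Gaussian process framework

**Prior assumption on $f$.** We assume $f\sim\mathcal{GP}(0,k)$ with $k$ stationary. We assume that $k$ has a spectral density with finite moments of all orders, bounded below by a positive constant near the origin. The RBF and rational quadratic kernels are examples. Sample paths are then smooth, and $\mathbb E\|f\|_{C^4}<\infty$.

**Bayesian inference.** Write $k_t$ for the posterior covariance and $\sigma_t^2(x)=k_t(x,x)$. The update is (Rasmussen and Williams, 2006)
$$\mu_{t+1}=\mu_t+\xi_t\kappa_t,\qquad k_{t+1}=k_t-\kappa_t\otimes\kappa_t,\qquad \kappa_t=\frac{k_t(\cdot,x_t)}{\sqrt{\sigma^2+\sigma_t^2(x_t)}},\tag{1}$$
where $\xi_t$ is standard normal given the past.

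The symbols $\mathrm{sd}_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ denote quantities computed from $k_t$. A random point such as $x^\star$ is simply substituted into them. We never treat $f(x^\star)$ as conditionally Gaussian.

### 2.3 The Gaussian Process Rare Exploration algorithm

**Designs.** Let $\nu(M)$ be the least degree at which Chebyshev interpolation has $C^3$ error at most $1/M$ on the unit ball of the reproducing kernel Hilbert space (RKHS) of $k$. We require this both for tensor interpolation on $\mathcal X$ and for interpolation on every chord of $\mathcal X$, parametrized by $[0,1]$.

The unit ball is bounded in every $C^s$, so $\nu(M)=M^{o(1)}$. For the RBF kernel it is bounded on a complex neighborhood of $\mathcal X$, so $\nu(M)=O(\log M)$ (Trefethen, 2013, Chapters 7 and 8).

Fix a nondecreasing integer-valued function $\ell$ such that, for large $M$,
$$\ell(M)=M^{o(1)},\qquad \ell(M)\ge(\nu(M)+\log M)^{2d+7},\qquad \ell(M^2)\le\ell(M)^2.$$
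A concave majorant in logarithmic coordinates provides one. For the RBF kernel we take $\ell(M)=O((\log M)^{2d+7})$. With $\nu=\nu(M)$, define two multisets:

- $\mathrm{Grid}(M)$ repeats each of the $(\nu+1)^d$ Chebyshev nodes of $\mathcal X$ exactly $\lfloor M/(\nu+1)^d\rfloor$ times.
- $\mathrm{Chord}(M;a,b;N)$ repeats each of the $\nu+1$ Chebyshev nodes of the chord of $\mathcal X$ through $a$ and $b$ exactly $\lfloor N/(\nu+1)\rfloor$ times. It is empty if $a=b$.

**The algorithm.** The Gaussian Process Rare Exploration algorithm (GP-RE) alternates short designs with long greedy blocks.

> **Algorithm 1: GP-RE$(M_1)$**
>
> Set $M\gets M_1$, $h\gets M^{-1/2}$ and $\mathcal D\gets\mathrm{Grid}(M)$. Repeat the following cycle.
>
> 1. Set $\ell=\ell(M)$, $L=\ell^{40}$, $M'=ML^{4d+3}$, $h'=h/\sqrt{M'L^d}$ and $n=\lceil M'L^{4d}h^{-4}\rceil$.
> 2. Query $\mathrm{Grid}(M)$. Let $m$ be the dimension of the face of the greedy point.
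> 3. For $i=1,\dots,m+1$:
>    - Query copies of $\mathcal D$ until $L^{i-1}$ copies have been queried in step 3 of this cycle.
>    - Make $n$ greedy queries, forming *block $i$*. Let $a_i$ be their average.
> 4. Set $\mathcal D\gets\bigcup_{i\le m}\mathrm{Chord}\big(M';a_i,a_{m+1};\min\{|a_i-a_{m+1}|^2,Lh^2\}/h'^2\big)$ and $(M,h)\gets(M',h')$.

The posterior is updated after every query, including inside blocks.

The idea is as follows. Each block stalls near one point $a_i$ and therefore measures $f(a_i)$ very precisely. Differences of these values determine the gradient near $x^\star$ up to a curvature term. The curvature is uncertain, so part of this precision is not yet reflected in $\mu_t$. In the next cycle, each repetition of the chord design improves the curvature estimate and releases more of the precision. This moves the greedy point and starts a new stall.

**Mutual information.** Let $\mathbf K$ be the covariance matrix of $f$ at a run of consecutive queries, under the posterior at the start of the run. The information $I$ gained during the run satisfies (Srinivas et al., 2012)
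$$e^{2I}=\det(\mathbf I+\sigma^{-2}\mathbf K)=\prod_s\big(1+\sigma^{-2}\sigma_s^2(x_s)\big).\tag{2}$$
A stall begins because the covariance between the value and the gradient at the greedy point decays like $e^{-2I}$.

## 3 Main Results

### 3.1 Regret bounds for the GP-RE algorithm

**Theorem 1 (Subpolynomial exploration suffices).** *Let $d\ge1$, $\sigma>0$ and $\delta\in(0,1)$, and let $k$ be as in Section 2.2. For every sufficiently large $M_1$ there is a deterministic function $\Gamma(T)=T^{o(1)}$ such that Algorithm 1 satisfies $N_T\le\Gamma(T)$ for all $T$, and*
$$\Pr\big[\,R_T\le\Gamma(T)\sqrt T\ \text{ for all }T\ge1\,\big]\ge1-\delta.$$

**Corollary 1 (RBF kernels).** *For the RBF kernel, Theorem 1 holds with*
$$\Gamma(T)=\exp\Big(O\big(\sqrt{\log T\,\log\log T}\big)\Big).$$

On the event used to prove Theorem 1, the posterior means are uniformly bounded. Hence
$$\sum_{t\le T}\big(\mu_t(\hat x_t)-\mu_t(x_t)\big)=T^{o(1)}.$$
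This sum is the quantity that the bonus of GP-MI keeps small. It is also the total payment needed to make fully informed myopic agents follow the algorithm, in the sense of Frazier et al. (2014).

### 3.2 Optimality of the regret exponent

The lower bound of Scarlett (2018) is stated in expectation. For completeness we record a version in probability.

**Proposition 1.** *For every policy and every $r\in[0,1/2)$,*
$$\Pr\big[R_T\le T^r\text{ and }x^\star\text{ is not a vertex of }\mathcal X\big]\to0.$$

## 4 Theoretical analysis

Dividing $f$ by $\sigma$, we assume $\sigma=1$. We use the notation of one cycle, put $\epsilon=M^{-1/2}$, and mark the next cycle with primes. We fix
$$\theta=16^{-(d+2)},\qquad q=1-\theta.$$

Constants $c,C>0$ may depend on $k,\sigma,d,\delta$, but not on $M_1$ or the cycle. We write $\tilde O(x)$ for a quantity of norm at most $\ell^{C_d}x$, where $C_d$ depends only on $d$. The symbol $o(1)$ refers to $M\to\infty$. In particular $\tilde O(M^{-a})=o(1)$ for each fixed $a>0$.

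Throughout, $M_1$ is large. Then $3M\le M'\le M^2$ and $\ell'\le\ell^2$. In cycle $j$ we have $j\le\log M$ and $M^{-j}\le h\le\epsilon$. Every round $t$ of that cycle therefore satisfies $\log t\le C\log^2M=o(\ell)$.

### 4.1 Preliminary estimates

The kernel $k_t$ reproduces the norm $\|g\|_t^2=\|g\|_k^2+\sum_{s<t}g(x_s)^2$. For a linear combination $\Lambda$ of values and derivatives, it follows that
$$\mathrm{sd}_t(\Lambda f)=\sup\{\Lambda g:\ \|g\|_t\le1\}.\tag{3}$$
Conditioning also on $f(z)$ adds the constraint $g(z)=0$.

Gradients and Hessians are taken along the face under discussion. Put
$$G_t(z)=\mathrm{Cov}_t(\nabla f(z)),\qquad G_t^\circ(z)=\mathrm{Cov}_t\big(\nabla f(z)\mid f(z)\big).$$
The difference $G_t(z)-G_t^\circ(z)$ is positive semidefinite of rank at most one. Equation (3) gives four facts.

- **(V1)** Posterior standard deviations are at least $ct^{-1/2}$ times the prior ones, with or without conditioning on $f(z)$.
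- **(V2)** Multiplying the number of queried copies of a design by $L$ divides variances by at most $L$.
- **(V3)** The average of $f$ over $n$ past queries has standard deviation at most $n^{-1/2}$.
- **(V4)** If $\sum_{s\le r<t}\mathrm{Var}_s(f(x_r)-f(z))\le1$, then $G_t^\circ(z)\succeq\frac12G_s^\circ(z)$. Indeed, $g(z)=0$ then implies $\|g\|_t^2\le2\|g\|_s^2$.

Fix a real Schwartz function $\psi$ with $\psi(0)=1$, whose Fourier transform is supported where the spectral density is bounded below. For a quadratic polynomial $\pi$ and $z\in\mathcal X$, the function $\psi(\cdot-z)\pi$ has RKHS norm at most $C$ times the largest coefficient of $\pi$ in absolute value.

**Lemma 1.** *Let $N\ge M$ and $RN\le M^2$. After $R$ copies of $\mathrm{Grid}(M)$, every partial derivative of order at most three has standard deviation at most $\ell/\sqrt{RM}$ on $\mathcal X$. After $R$ copies of $\mathrm{Chord}(M;a,b;N)$, on a chord of length $l$, the second derivative along the chord has standard deviation at most $\ell\,l^{-2}/\sqrt{RN}$ on that chord.*

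*Proof.* Let $\|g\|_t\le1$. At each grid node, $|g|\le\sqrt{2(\nu+1)^d/(RM)}$. The Lebesgue constant is at most $(\nu+1)^d$, and by Markov's inequality each derivative costs a factor $2\nu^2$. The derivatives of the interpolant are thus at most $C\nu^{6+3d/2}/\sqrt{RM}$. The interpolation error is at most $C/M$. Now apply (3). The chord is treated in the same way. ∎

**Lemma 2.** *There is a constant $B$ such that, for large $M_1$, the following event $\mathcal E$ has probability at least $1-\delta/2$.*

*(a) $\|f\|_{C^4}\le B$, $\sup_t\|\mu_t\|_{C^4}\le B$, and $f(x^\star)-f(x)\ge|x-x^\star|^2/B$ on $\mathcal X$.*

*(b) For $t\ge M_1/2$ we have $|\xi_t|\le\log t$ and, for all $x$ and $|\alpha|\le2$,*
$$|\partial^\alpha(f-\mu_t)(x)|\le(\log t)\,\mathrm{sd}_t(\partial^\alpha f(x)).$$

*(c) Let $F$ be the face of $x^\star$. Its relative interior contains the ball $\mathcal U$ of radius $1/B$ about $x^\star$ in its affine hull. In every cycle, once the grid has been queried, $\hat x_t\in\mathcal U$ and $-\nabla^2\mu_t\succeq\mathbf I/B$ on $\mathcal U$.*

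*Proof.* A continuous GP whose increments have positive variance has almost surely one maximizer (Kim and Pollard, 1990, Lemma 2.6). A smooth random field on a domain of $\mathbb R^m$ with bounded one-point densities has almost surely no degenerate zero if it is $\mathbb R^m$-valued, and no zero if it is $\mathbb R^{m+1}$-valued (Azaïs and Wschebor, 2009, Propositions 6.5 and 6.11).

Apply this on each face to the gradient along the face, and then to that gradient together with one normal derivative. Almost surely the Hessian along $F$ at $x^\star$ is negative definite, and the inward derivatives are negative. This gives quadratic growth. It also gives the properties in (c) for every function close enough to $f$ in $C^2$. The bound on $\sup_t\|\mu_t\|_{C^4}$ is Doob's inequality.

For (b), use Gaussian tails at level $\frac12\log t$ and a union bound over $t$ and a grid of mesh $1/t$. The discretization error is $O(t^{-1}\log t)$ by (a), and (V1) absorbs it. Finally, (b) and Lemma 1 give $\|f-\mu_t\|_{C^2}=\tilde O(\epsilon)$, which yields (c). ∎

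On $\mathcal E$, parts (b) and (c) and the identity $\nabla f(x^\star)=0$ imply
$$|\hat x_t-x^\star|\le B|\nabla\mu_t(x^\star)|\le\ell\sqrt{\operatorname{tr}G_t(x^\star)}.\tag{4}$$

*Proof of Proposition 1.* The properties of $f$ in Lemma 2(a) hold with probability tending to one as $B\to\infty$, so we may assume them. If $R_T\le T^r$, then $\sum_t|x_t-x^\star|^2\le BT^r$.

Let $\bar x$ be the average query. If $x^\star$ is not a vertex, then $\partial_if(x^\star)=0$ for some $i$, so $|\partial_if(\bar x)|\le CT^{(r-1)/2}$. Testing (3) with $\psi(x-\bar x)(x-\bar x)_i$ gives $\mathrm{sd}_{T+1}(\partial_if(\bar x))\ge cT^{-r/2}$.

Since $\bar x$ is determined by the history, each $\partial_if(\bar x)$ is conditionally Gaussian. The two bounds therefore hold together for some $i$ with probability $O(T^{r-1/2})$. ∎

### 4.2 Analysis of a greedy block

Consider $n$ greedy rounds that begin at a stopping time, relabeled $0$. Let $\lambda$ and $n$ satisfy
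$$\lambda=\tilde O(\epsilon^2),\qquad M\le n\lambda^2=\tilde O(M),\qquad \log n\le\ell.$$
Let $p_0=\hat x_0$ have a face of dimension $m\ge1$. Let $\mathcal B$ be the ball of radius $2\sqrt\lambda$ about $p_0$ in the affine hull of that face, and put $H=-\nabla^2\mu_0(p_0)$. We assume the following conditions, all determined by the history at time $0$.

- **(S1)** $\mathcal B$ lies in the relative interior of the face, and $H\succeq\mathbf I/B$.
- **(S2)** On $\mathcal B$, $\operatorname{tr}G_0\le\lambda$, and partial derivatives of order two and three have $\mathrm{sd}_0\le\ell\epsilon$.
- **(S3)** $\ell^4\lambda\le\sigma_0(p_0)=\tilde O(\lambda)$.

Let $p_t$ maximize $\mu_t$ on $\mathcal B$. Let $\tau$ be the first time $t$ at which one of the following fails:
$$p_t=\hat x_t,\quad |p_t-p_0|\le\sqrt\lambda,\quad \|\mu_t\|_{C^3}\le B,\quad \nabla^2\mu_t+H=\tilde O(\epsilon)\text{ on }\mathcal B,\quad \max_{0\le s<t}|\xi_s|\le\ell.$$
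The exponents hidden in these hypotheses are fixed in advance.

We change coordinates linearly so that $H=\mathbf I$. This alters lengths and gradients by bounded factors. Put
$$v_t=\sigma_t(p_t),\qquad w_t=\mathrm{Cov}_t(\nabla f(p_t),f(p_t)),\qquad \bar w_t=\nabla\kappa_t(p_t)=\frac{w_t}{\sqrt{1+v_t^2}}.$$
By (S2) and (S3), $\sigma_t=\tilde O(\lambda)$ on $\mathcal B$, and $|w_t|\le C\sqrt\lambda\,v_t=\tilde O(\lambda^{3/2})$.

**Lemma 3.** *There is a symmetric matrix $S_0$, known at time $0$, such that $S_{t+1}=S_t-\bar w_t\bar w_t^\top$ has the following properties for $t<\min(\tau,n)$. First, $\epsilon\lambda\mathbf I\preceq S_{t+1}\preceq C\lambda\mathbf I$. Second, whenever $|\xi_t|\le\ell$,*
$$(1+v_t^2)\,w_{t+1}=w_t+\xi_t(S_{t+1}+E_t)w_t+\rho_t,\tag{5}$$
*where $E_t=\tilde O(\epsilon\lambda)$ does not depend on $\xi_t$, and $|\rho_t|=\tilde O(\epsilon\lambda^2)|w_t|$. Third,*
$$\sum_{s\le t}\ \sup_{x\in\mathcal B}|\nabla\kappa_s(x)-\bar w_s|^2=\tilde O(\epsilon^2\lambda).\tag{6}$$

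*Proof.* Split $f$ into its affine Taylor polynomial at $p_0$ and a remainder. The matrix in (2) then satisfies $\mathbf K\preceq2\mathbf K'+2\mathbf K''$. Here $\mathbf K'$ has rank at most $m+1$ and entries at most one, and $\operatorname{tr}\mathbf K''=\tilde O(n\epsilon^2\lambda^2)=\tilde O(1)$. Hence
$$\sum_{s\le t}v_s^2\le2\log\det(\mathbf I+\mathbf K)=\tilde O(1).$$
By Cauchy–Schwarz, $\nabla^2\kappa_s=\tilde O(\epsilon v_s)$ on $\mathcal B$. This proves (6).

By (1), $G_{t+1}(p_0)=G_0(p_0)-\sum_{s\le t}\nabla\kappa_s(p_0)\nabla\kappa_s(p_0)^\top$, and the sum has trace at most $C\lambda$. Combine this with (6), Cauchy–Schwarz and (S2) to obtain
$$G_{t+1}(x)=G_0(p_0)-\sum_{s\le t}\bar w_s\bar w_s^\top+\tilde O(\epsilon\lambda)\qquad(x\in\mathcal B).$$
Take $S_0=G_0(p_0)+\ell^{C_d}\epsilon\lambda\mathbf I$ with $C_d$ large enough. The bounds on $S_{t+1}$ follow.

For (5), let $W(x)=\mathrm{Cov}_{t+1}(\nabla f(x),f(x))$, which does not depend on $\xi_t$. Equation (1) gives $W(p_t)=w_t/(1+v_t^2)$. On $\mathcal B$,
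$$DW=G_{t+1}+\mathrm{Cov}_{t+1}(\nabla^2f,f)=S_{t+1}+\tilde O(\epsilon\lambda),\qquad D^2W=\tilde O(\epsilon\sqrt\lambda).$$

If $|\xi_t|\le\ell$, then $\mu_{t+1}$ is strongly concave on $\mathcal B$, and its gradient at $p_t$ is $\xi_t\bar w_t=\tilde O(\lambda^{3/2})$. So $p_{t+1}$ is interior to $\mathcal B$, and
$$p_{t+1}-p_t=\xi_t\bar H^{-1}\bar w_t,$$
where $\bar H$ averages $-\nabla^2\mu_{t+1}$ over the segment between the two points. With $H_t=-\nabla^2\mu_t(p_t)=\mathbf I+\tilde O(\epsilon)$, we have $\bar H-H_t=\tilde O(\epsilon\lambda+\lambda^{3/2})=\tilde O(\epsilon\lambda)$.

Expanding $w_{t+1}=W(p_{t+1})$ about $p_t$ now gives (5), with $S_{t+1}+E_t=\sqrt{1+v_t^2}\,DW(p_t)H_t^{-1}$. ∎

We control (5) through a moment of order $q<1$, as is customary for linear stochastic systems (Khasminskii, 2012). The difficulty is that the matrices $S_t$ do not commute. However, the update of $S_t$ can only decrease the component of $w_t$ in each leading eigenspace.

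For a positive semidefinite $S$ with eigenvalues $s_1\ge\dots\ge s_m$, let $P_i$ project onto its first $i$ eigenvectors, chosen by a fixed measurable rule. For $1\le J\le m$ and $\eta>0$, define
$$\Phi(S,u)=\sum_{i\le J}\Big(\frac\theta{16}\Big)^i\big(|P_iu|^2+\epsilon^2|P_Ju|^2+\eta^2\big)^{q/2}.$$

**Lemma 4.** *(a) $\Phi$ does not increase when $S$ is replaced by $S-\gamma uu^\top$ with $\gamma\ge0$, or when $u$ is multiplied by a number in $[0,1]$.*

*(b) Let $\xi$ be a standard normal variable conditioned on $|\xi|\le\ell$. Suppose $0\preceq S\preceq C\lambda\mathbf I$, $E=\tilde O(\epsilon\lambda)$, $|\rho(\xi)|=\tilde O(\epsilon\lambda^2)|u|$ and $|u-P_Ju|\le M^{5/4}\eta$. Then*
$$\begin{aligned}\mathbb E\,\Phi\big(S,u+\xi(S+E)u+\rho\big)-\Phi(S,u)\le{}&-c\,s_J^2|P_Ju|^q\\&+\tilde O(\lambda^2)\big(\epsilon^q|P_Ju|^q+\eta^q+\eta^{q-2}\epsilon^2|u-P_Ju|^2\big).\end{aligned}$$

*Proof.* (a) Let $P_i'$ be the projection for $S'=S-\gamma uu^\top$, with $\gamma>0$. Among orthogonal projections $P$ of rank $i$, $P_i$ maximizes $\operatorname{tr}PS$ and $P_i'$ maximizes $\operatorname{tr}PS'$ (Fan, 1949). Adding the two resulting inequalities gives $|P_i'u|\le|P_iu|$. The second claim is immediate.

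(b) Put $Z_i=(P_iu,\epsilon P_Ju,\eta)$ and $\zeta^2=\epsilon^2|P_Ju|^2+\eta^2$. The increment of $Z_i$ is $\xi(X+Y)$ plus a vector of norm $\tilde O(\epsilon\lambda^2|u|)$, where
$$X=(SP_iu,0,0),\qquad |Y|=\tilde O(\epsilon\lambda|u|).$$
Since $\epsilon\lambda=\tilde O(M^{-3/2})$, the hypotheses make this increment $o(|Z_i|)$.

Expand $|\cdot|^q$ to second order and bound the cross terms between $X$ and $Y$ by Young's inequality. The expected increment of $|Z_i|^q$ is at most
$$\frac{q\,\mathbb E\xi^2}2|Z_i|^{q-2}\Big\{\Big(1+\frac\theta2\Big)|X|^2-(1+\theta)\frac{(Z_i\cdot X)^2}{|Z_i|^2}+C|Y|^2\Big\}+\tilde O\big(\zeta^{q-1}\epsilon\lambda^2|u|\big).$$
In the eigenbasis of $S$ we see that
$$|X|^2\le\sum_{l\le i}s_l^2|Z_l|^2,\qquad Z_i\cdot X\ge s_i\big(|Z_i|^2-\zeta^2\big)\ge0.$$
The expression in braces is therefore at most
$$-\frac\theta2s_i^2|Z_i|^2+2\sum_{l<i}s_l^2|Z_l|^2+C\lambda^2\zeta^2+C|Y|^2.$$

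For $l<i$ we have $\zeta\le|Z_l|\le|Z_i|$, so $|Z_i|^{q-2}|Z_l|^2\le|Z_l|^q$. Sum over $i$ with the weights $(\theta/16)^i$. The terms with $l<i$ cancel at most half of the negative terms.

The remaining error is $\tilde O(\lambda^2)(\zeta^q+\zeta^{q-2}\epsilon^2|u|^2)$. To conclude, use $\epsilon^2|u|^2\le\zeta^2+\epsilon^2|u-P_Ju|^2$ and $\zeta\ge\eta$. ∎

**Lemma 5 (Greedy play stalls).** *Assume (S1)–(S3). Let $t_1=\lceil M^{1/4}/\lambda^2\rceil$ and $z=p_{t_1}$. Outside an event of conditional probability at most $1/\ell$, the inequality $\tau>n$ implies*
$$\frac1n\sum_{t<n}|p_t-z|^2+|p_n-z|^2=\tilde O(\lambda M^{-\theta}),\tag{7}$$
$$G_n(z)\succeq\tfrac12G_0^\circ(z)-\tilde O(\lambda M^{-\theta})\,\mathbf I.\tag{8}$$

*Proof.* We stop all processes at $\tau$, and set the potential to zero if some $|\xi_t|$ exceeds $\ell$. In each round we first apply Lemma 4(a) to pass from $S_t$ to $S_{t+1}$. We then apply Lemma 4(b) to (5).

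*Step 1: decay before $t_1$.* Let $I_t$ be the information gained in the first $t$ rounds, and put $u_t=e^{2I_t}w_t$ and $w_*=\sqrt\lambda\,v_0$. By (2), the sequence $u_t$ satisfies (5) without the factor $1+v_t^2$.

Take $J=m$ and $\eta=\epsilon w_*$, and stop if $|u_t|>\ell^2w_*$. The initial potential is at most $Cw_*^q$. The errors up to $t_1$ total $\tilde O(M^{1/4}\epsilon^q)w_*^q=o(w_*^q)$. By Markov's inequality, this stopping occurs by time $t_1$ with probability at most $C\ell^{-2q}$.

By (S2) and (S3), $\sigma_0\ge v_0/2$ on $\mathcal B$. Hence $e^{2I_t}\ge1+\operatorname{tr}\mathbf K\ge1+tv_0^2/4$. Outside the stopping event,
$$|w_t|\le\frac{\ell^2\sqrt\lambda\,v_0}{1+tv_0^2/4}\quad(t\le t_1),\qquad\text{and so}\qquad|w_{t_1}|\le\lambda^{3/2}M^{-1/4}.\tag{9}$$

*Step 2: persistence after $t_1$.* For $\omega=M^{-16^{-l}}$ and $l=2,\dots,m+2$, the intervals $(\lambda\omega^{16},\lambda\omega)$ are disjoint. One of these $m+1$ intervals contains no eigenvalue of $S_{t_1}$. Fix it, and note that $M^{-1/256}\le\omega\le M^{-\theta}$. We claim that
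$$\sum_{t_1\le t<n}|w_t|^2\le\lambda\omega/2\tag{10}$$
except with probability $\tilde O(\omega^3)$.

Let $J$ count the eigenvalues of $S_{t_1}$ that are at least $\lambda\omega$. If $J=0$, then (10) follows from $\sum|\bar w_t|^2\le\operatorname{tr}S_{t_1}$. Otherwise, stop just before the round that would violate (10). Until then, $S_{t+1}$ has $s_J\ge\lambda\omega/2$, and its remaining eigenvalues are at most $\lambda\omega^{16}$.

Write $P$ for the projection $P_J$ of $S_{t+1}$. Since $\bar w_t^\top S_{t+1}^{-1}\bar w_t=\tilde O(\lambda^2/\epsilon)\le1$,
$$|\bar w_t-P\bar w_t|^2\le\lambda\omega^{16}\,\bar w_t^\top S_{t+1}^{-1}\bar w_t\le2\lambda\omega^{16}\log\frac{\det S_t}{\det S_{t+1}}.$$
The right side telescopes, so $\sum|w_t-Pw_t|^2=\tilde O(\lambda\omega^{16})$.

Now take $u_t=w_t/\lambda^{3/2}=\tilde O(1)$ and $\eta=\omega^8/M$. The hypotheses of Lemma 4(b) hold, and Lemma 4(a) handles the factor $1+v_t^2$. By (9), the initial potential is at most $C\omega^6$. The error term containing $\epsilon^q$ is at most half of the negative term. The other errors total
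$$\tilde O\big(M\eta^q+\eta^{q-2}\omega^{16}/M\big)=\tilde O(M^\theta\omega^{8q})=\tilde O(\omega^6).$$
Thus $\mathbb E\sum\lambda^2\omega^2|Pu_t|^q=\tilde O(\omega^6)$, where the sum runs up to the stopping time. As $u_t=\tilde O(1)$, this gives $\mathbb E\sum|w_t|^2=\tilde O(\lambda\omega^4)$.

A single term is $\tilde O(\lambda^3)$, so a violation of (10) forces the stopped sum to exceed $\lambda\omega/4$. Markov's inequality proves the claim.

*Step 3: movement of the greedy point.* For $s\le t$, strong concavity gives
$$|p_t-p_s|\le C|\nabla\mu_t(p_s)|=C\Big|\sum_{s\le r<t}\xi_r\nabla\kappa_r(p_s)\Big|.$$
For $V$ known at time $s$, a coordinate of this martingale exceeds $\ell\sqrt V$ in absolute value, while its predictable variation is at most $V$, with probability at most $2e^{-\ell^2/2}$. Bound the variation by (6), (9) and (10), and take a union bound over $s\le t_1$. This gives
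$$|p_s-z|^2\le\frac{C\ell^6\lambda}{1+sv_0^2}+\tilde O(\epsilon^2\lambda)\quad(s\le t_1),\qquad|p_t-z|^2=\tilde O(\lambda M^{-\theta})\quad(t_1\le t\le n).$$
Since $t_1/n\le2M^{-3/4}$, we obtain (7). Moreover, by (S3),
$$\sum_{s<t_1}\mathrm{Var}_0\big(f(p_s)-f(z)\big)\le C\lambda\sum_{s<t_1}|p_s-z|^2\le\frac{C\ell^7\lambda^2}{v_0^2}+\tilde O(M^{-3/4})\le1.$$
So (V4) gives $G_{t_1}(z)\succeq\frac12G_0^\circ(z)$. By (1), (6) and (10), the matrix $G_{t_1}(z)-G_n(z)$ has trace $\tilde O(\lambda M^{-\theta})$. This proves (8).

The three exceptional probabilities sum to at most $1/\ell$. ∎

### 4.3 Analysis of the GP-RE algorithm

We work on $\mathcal E$, where $m=\dim F$ in every cycle. If $m=0$, every query in a block equals $x^\star$. We therefore assume $m\ge1$ until the proof of Theorem 1. Call a cycle *primed* if it has the following two properties.

- **(P1)** For $1\le R\le L^d$, once $R$ copies of $\mathcal D$ have been queried, $\operatorname{tr}G_t(x^\star)\le\ell^4h^2/R$.
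- **(P2)** At the start of block 1, $G_t^\circ(z)\succeq\ell^{-1}h^2\mathbf I$ for all $z\in F$ with $|z-x^\star|\le\ell^3h$.

Together they say that the gradient is uncertain at scale $h$, and that repeating $\mathcal D$ reduces this uncertainty. The first cycle is primed by Lemma 1 and (V1), because under the prior $\nabla f(z)$ is nondegenerate and independent of $f(z)$.

Put $\beta_i=hL^{-(i-1)/2}$. In a primed cycle, (P1) and (4) give
$$\operatorname{tr}G_t(x^\star)\le\ell^4\beta_i^2,\qquad|\hat x_t-x^\star|\le\ell^3\beta_i\tag{11}$$
from the start to the end of block $i$. Within distance $\tilde O(h)$ of $x^\star$ in $F$, Lemma 1 then shows that
$$G_t(x)=G_t(x^\star)+\tilde O(\epsilon h^2),\qquad\sigma_t\text{ is }\tilde O(h)\text{-Lipschitz}.\tag{12}$$

**Lemma 6.** *For each cycle there is an event of probability at most $C/\ell$ outside which the following is true. If $\mathcal E$ holds and the cycle is primed, then at the end $t$ of each block $i$:*

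*(a) $\frac1n\sum_{s\in\text{block }i}|x_s-a_i|^2+|\hat x_t-a_i|^2=\tilde O(h^2M^{-\theta})$, and $\sigma_t(a_i)\le2n^{-1/2}$;*

*(b) $G_t(x^\star)$ has at least $m+1-i$ eigenvalues of size at least $8^{-i}\beta_i^2/\ell$;*

*(c) if $i\le m$, then $|a_i-x^\star|\ge\ell^{-3}\beta_i$ and $\sigma_t(x^\star)\ge\ell^{-5}\beta_i^2$.*

*Proof.* We argue by induction on $i$, applying Lemma 5 with $\lambda=\ell^7\beta_i^2$. Conditions (S1), (S2) and $\tau>n$ follow from Lemmas 1 and 2, (11) and (12). It remains to check (S3).

For $i=1$, start Lemma 5 after the first $t_w=\lceil h^{-4}/L\rceil$ rounds of the block, and apply it to the remaining rounds. Only $\tilde O(h^{-4}/M)$ queries precede the block. So (V1) gives $\sigma_0(p_0)\ge c\ell^{20}h^2\ge\ell^4\lambda$. The upper bound $\tilde O(h^2)$ follows from (V3) and (12). Since $t_w\lambda^2\le1$, (V4) and (P2) also give $G_0^\circ(z)\succeq h^2\mathbf I/(2\ell)$ for the point $z$ of Lemma 5.

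For $i>1$, part (c) for block $i-1$ and (V2) give
$$\sigma_0(x^\star)\ge\ell^{-5}\beta_{i-1}^2L^{-1/2}=\ell^{15}\beta_i^2=\ell^8\lambda.$$
Also $|\sigma_0(p_0)-\sigma_0(x^\star)|\le\lambda$, which proves the lower bound in (S3). The upper bound follows from (12) and part (a) for block $i-1$.

*Proof of (a).* The first claim follows from (7), since $t_w/n\le1/M$. For the second, expand $f$ about $a_i$ and average over the block. The linear terms cancel. The average remainder has standard deviation $\tilde O(\epsilon h^2M^{-\theta})=o(n^{-1/2})$. Now use (V3).

*Proof of (b).* For $i=1$, use (8), (12) and the bound on $G_0^\circ(z)$ above. For $i>1$, the additional copies of $\mathcal D$ divide the eigenvalues by at most $L$, by (V2). Passing from $G_0(z)$ to $G_0^\circ(z)$ subtracts a matrix of rank at most one, so by interlacing at most one large eigenvalue is lost. Then (8) and (12) give (b).

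*Proof of (c).* The point $\hat x_t$ is determined by the history, so $\nabla f(\hat x_t)$ is conditionally Gaussian. By (b) and (12), its covariance has an eigenvalue at least $c\beta_i^2/\ell$. The probability that this happens and $|\nabla f(\hat x_t)|<\ell^{-2}\beta_i$ is at most $C\ell^{-3/2}$.

Otherwise $|\hat x_t-x^\star|\ge c\ell^{-2}\beta_i$, and (a) gives the bound on $|a_i-x^\star|$. Since $\mu_t(x^\star)\le\mu_t(\hat x_t)$, Lemma 2 also gives
$$c\ell^{-4}\beta_i^2\le f(x^\star)-f(\hat x_t)\le(\log t)\big(\sigma_t(x^\star)+\sigma_t(\hat x_t)\big).$$
By (a) and (12), $\sigma_t(\hat x_t)=\tilde O(h^2M^{-\theta/2})$. Since $\log t=o(\ell)$, this proves (c). ∎

The next lemma shows that the stall points are well placed for finite differences. They lie in nearly conjugate directions, as in the method of Powell (1964). Write
$$b=a_{m+1},\qquad r_i=|a_i-b|,\qquad e_i=(a_i-b)/r_i\qquad(i\le m).$$

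**Lemma 7.** *Under the conclusions of Lemma 6, $hL^{-d/2}\le r_i\le hL^{1/2}$, the basis $e_1,\dots,e_m$ has condition number at most $C$, and $|b-x^\star|=\tilde O(hM^{-\theta/2})$.*

*Proof.* Let $\Delta_i=a_i-x^\star$. By (11) and Lemma 6(c), $|\Delta_i|\le\ell^{-14}|\Delta_l|$ for $l<i\le m+1$. Together with those same bounds, this gives the estimates on $r_i$ and shows that $e_i=\Delta_i/|\Delta_i|+o(1)$.

Fix $l<i$. Let $t$ be the end of block $i$, and put $\varphi=f-\mu_t$. By Lemmas 1, 2(b) and 6(a), both $\varphi(a_l)$ and $\varphi(a_i)$ are $\tilde O(\epsilon h^2)$, and $\nabla^2\varphi=\tilde O(\epsilon)$. Taylor's formula gives
$$(a_l-a_i)\cdot\nabla\varphi(a_i)=\tilde O(\epsilon h^2).$$
Lemma 6(a) also gives $\nabla\mu_t(a_i)=\tilde O(hM^{-\theta/2})$. Finally, $\nabla f(a_i)=-H_\star\Delta_i+\tilde O(h^2)$, where $H_\star=-\nabla^2f(x^\star)$ has eigenvalues in $[c,C]$. Therefore
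$$(\Delta_l-\Delta_i)^\top H_\star\Delta_i=\tilde O(h^2M^{-\theta/2}).\tag{13}$$

For $l<i\le m$, this implies $\Delta_l^\top H_\star\Delta_i=o(|\Delta_l||\Delta_i|)$. The vectors $e_i$ are thus nearly $H_\star$-orthogonal, and their condition number is bounded. For $i=m+1$, (13) bounds $e_l^\top H_\star\Delta_{m+1}$ for every $l$, which gives the last claim. ∎

We next count the design queries. A cycle contains at most $M+dML^{2d+1}\le M'/2$ of them, whatever the observations. Hence
$$\text{at most }M'\text{ design queries have been made by the end of the cycle.}\tag{14}$$

**Lemma 8.** *Suppose that $\mathcal E$ holds, that all cycles up to the current one are primed, and that the conclusions of Lemma 6 hold in the current one. Then the next cycle is primed.*

*Proof.* By Lemma 7, the $i$-th new chord design has size parameter $r_i^2/h'^2\in[M',M'L^{d+1}]$. Its chord has length at least $1/B$.

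*Property (P1).* Taylor's formula reads
$$\partial_{e_i}f(b)=\frac{f(a_i)-f(b)}{r_i}-\int_0^{r_i}\Big(1-\frac s{r_i}\Big)\partial_{e_i}^2f(b+se_i)\,ds.$$
Let $R\le L'^d\le L^{2d}$. By Lemma 6(a), the first term has standard deviation at most
$$4n^{-1/2}/r_i\le4h'L^{-d}\le4h'/\sqrt R.$$
After $R$ copies of the new design, Lemma 1 bounds the standard deviation of the integral by $C\ell'h'/\sqrt R$.

Since the basis is well conditioned, $\sqrt{\operatorname{tr}G_t(b)}\le C\ell'h'/\sqrt R$. Moving from $b$ to $x^\star$ adds $\tilde O(\epsilon hM^{-\theta/2})=o(h'/\sqrt R)$. This proves (P1).

*Property (P2).* Let $t$ be the start of block 1 of the next cycle, so that $t\le Cn$. Fix $z\in F$ with $|z-x^\star|\le\ell'^3h'$. Then $|z-b|=\tilde O(hM^{-\theta/2})$. Fix also a unit vector $e$ parallel to $F$.

Let $y_i(x)$ be the coordinates in the basis $(e_i)$ of the component of $x-b$ parallel to $F$. Define
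$$\pi(x)=h'\sum_{i\le m}(e\cdot e_i)\,y_i(x)\Big(1-\frac{y_i(x)}{r_i}\Big),\qquad g(x)=\psi(x-z)\big(\pi(x)-\pi(z)\big).$$
The quadratic $\pi$ vanishes at $a_1,\dots,a_{m+1}$, and
$$\nabla\pi(b)=h'e,\qquad\|\nabla^2\pi\|\le Ch'/\min_ir_i\le C/\sqrt{M'}.$$
It follows that $g(z)=0$, $\partial_eg(z)=(1+o(1))h'$ and $\|g\|_k=o(1)$.

We now show that $\|g\|_t\le C$. As $nh^2h'^2=\tilde O(1)$, the constant term contributes $t\,\pi(z)^2=\tilde O(M^{-\theta})$. It remains to bound $\sum_{s<t}\pi(x_s)^2$, which we split into four parts.

1. *Greedy queries of the current cycle.* Near these points $\nabla\pi=\tilde O(h')$. Since $\pi(a_i)=0$, Lemma 6(a) bounds their contribution by $\tilde O(nh^2h'^2M^{-\theta})=o(1)$.
2. *The new chord designs, queried once.* On chord $i$ only $y_i$ is nonzero, so $|\pi|\le Ch'/r_i$. That chord carries at most $r_i^2/h'^2$ queries, and contributes at most $C$.
3. *All other design queries.* By (14) there are at most $2M'$ of these, including the new grid. Also $|\pi|\le C/\sqrt{M'}$ on $\mathcal X$. They contribute at most $C$.
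4. *Greedy queries of an earlier cycle $l$.* Index the parameters of that cycle by $l$. By (11), these queries lie within $2\ell_l^3h_l$ of $b$, where $|\pi|\le C\ell_l^6h_l^2/\sqrt{M'}$. They contribute at most $CM_{l+1}L_l^{4d+1}/M'$. The sum over $l$ is at most $CML^{4d+1}/M'=o(1)$.

By (3), $e^\top G_t^\circ(z)e\ge ch'^2\ge h'^2/\ell'$. This proves (P2). ∎

The powers of $\ell$ in (P1) and (P2) are the same in the next cycle as in the current one, so losses do not accumulate.

**Proof of Theorem 1 and Corollary 1.** Index the parameters by the cycle, and put $h_0=1$. Since $\ell_j\ge(\log M_1+j-1)^9$, the exceptional probabilities of Lemma 6 sum to at most $\delta/2$ for large $M_1$. By Lemmas 2 and 8, with probability at least $1-\delta$ the event $\mathcal E$ holds, and either $m=0$ or every cycle is primed.

On this event a design query has regret at most $2B$. A greedy query of cycle $j$ lies in $F$, so by (11) it has regret at most $C\ell_j^6h_j^2$. The greedy queries of cycle $j$ therefore cost at most
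$$Cn_j\ell_j^6h_j^2\le M_j^2h_j^{-2}.$$

If round $T$ belongs to cycle $j$, then $T\ge h_{j-1}^{-4}$. Also $h_j^{-2}\le M_j^2h_{j-1}^{-2}$. Summing over cycles and using (14), we obtain
$$N_T\le M_j^2,\qquad R_T\le CM_j^4\sqrt T.$$
The bound on $N_T$ holds for every outcome.

Let $j(T)$ be the largest $j$ with $h_{j-1}^{-4}\le T$, and set $\Gamma(T)=CM_{j(T)}^4$. Put $\chi_j=\log M_j$. Since $h_j^{-2}\ge M_jh_{j-1}^{-2}$,
$$\log T\ge2\sum_{j<j(T)}\chi_j.$$
Because $\ell(M)=M^{o(1)}$, we have $\chi_{j+1}/\chi_j\to1$. Hence $\chi_{j(T)}=o(\log T)$, which proves Theorem 1.

For the RBF kernel, $\chi_{j+1}-\chi_j\le C\log\chi_j$, so $\chi_{j+1}^2-\chi_j^2\le C\chi_j\log\chi_j$. Summing over $j<j(T)$ gives $\chi_{j(T)}^2=O(\log T\log\log T)$. This proves Corollary 1. ∎

## 5 Practical considerations

**Calibration.** The only parameter is $M_1$. It depends on the kernel, the noise level, the dimension and $\delta$, but not on the horizon. We have not optimized the powers of $\ell$, and the first cycle is far too long for applications. Theorem 1 is an asymptotic statement at fixed confidence. It does not bound the expected regret, and we report no experiments.

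**Scope.** Our regret bound exceeds the best known ones by a subpolynomial factor. The improvement is in the exploration, whose exponent falls to zero. The proof assumes exact maximization of the posterior mean. It uses infinite smoothness to obtain $\ell(M)=M^{o(1)}$, so it does not cover Matérn kernels.

## 6 Conclusion

For smooth GP priors, the optimal regret exponent is attained by an algorithm that maximizes the posterior mean in all but $T^{o(1)}$ rounds. The aim behind GP-MI, to let exploration nearly vanish, can therefore be met, although with regret close to $\sqrt T$ rather than polylogarithmic. The greedy queries supply the precision, and the rare design queries make it usable by measuring curvature. We do not know whether polylogarithmically many non-greedy queries suffice.
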